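# A short proof of a corrected condition under which adjustability lowers the cost of a robust linear program

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear programs with fixed recourse and box uncertainty, Haddad-Sisakht and Ryan (2018) gave an inequality in the optimal primal and dual solutions of the robust counterpart (RC) as a test for whether the affinely adjustable robust counterpart (AARC) costs strictly less. We show that their proposition, read literally, can fail when the RC has more than one optimal dual solution. We then prove it with one correction: the inequality, including a reduced-cost term that vanishes for basic variables, must hold for every optimal dual solution. The proof evaluates a linear programming duality bound at a single decision rule. When the optimal dual solution is unique, it gives the published statement unchanged. Under the published hypotheses, with only the tested coefficient adjustable, the corrected condition is also necessary.

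**Keywords** Robust Counterpart · Affinely Adjustable Robust Counterpart · Box Uncertainty Sets · Linear Programming Duality · Degeneracy

## 1 Introduction

The robust counterpart (RC) of an uncertain linear program fixes every decision before the data are known. Ben-Tal et al (2004) introduced the adjustable robust counterpart (ARC), in which some decisions are functions of the data, and its tractable restriction to affine functions, the AARC. For a minimization problem, the optimal values satisfy $Z_{ARC}\le Z_{AARC}\le Z_{RC}$. Because the AARC can be much larger than the RC, it is useful to learn from the RC alone whether the last inequality is strict.

Much of the literature concerns the absence of a gap. Ben-Tal et al (2004) and Marandi and den Hertog (2018) treated constraint-wise uncertainty, and Wei and Zhang (2024) characterized the equality of static and fully adjustable values in a class of fixed-recourse models. In the other direction, Haddad-Sisakht and Ryan (2018, Proposition 1) gave a numerical test for $Z_{AARC}<Z_{RC}$ under fixed recourse and box uncertainty. Their argument, the only one we know for this test, appends a decision rule coefficient to an optimal simplex tableau and rearranges the objective through a sequence of identities.

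This paper gives a shorter proof that needs no tableau. If there is no gap, an optimal dual solution of the AARC is also one of the RC. Evaluating its bound at one explicit rule shows that this dual solution fails the test.

The published statement cannot be proved exactly as printed, because it is false for some degenerate instances (Example 1). What we prove is that passing the test at *every* optimal dual solution implies a gap (Proposition 1). This is the published statement whenever the optimal dual solution is unique, as it is for almost every nominal right-hand side. Under the published hypotheses, it also covers every instance in which adjusting the tested coefficient alone lowers the cost (Proposition 2).

Section 2 sets out the models and the duality we use. Section 3 contains the results, with proofs and examples. Section 4 treats a degenerate inventory model, and Section 5 concludes.

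## 2 Preliminaries

Let the perturbation $\xi$ range over $\chi=[-1,1]^L$. Constraint $i=1,\dots,m$ has data

$$a_i(\xi)=a_i^0+\sum_{l=1}^L\xi^la_i^l,\qquad b_i(\xi)=b_i^0+\sum_{l=1}^L\xi^lb_i^l,$$

and a fixed row vector $d_i$ of recourse coefficients. A *policy* $u$ consists of a vector $x$ and an affine rule $y(\xi)=\pi^0+\sum_l\xi^l\pi^l$. Let $P$ be the polyhedron of policies with $x\ge0$, with $y(\xi)\ge0$ on $\chi$, and with $\pi_r^l=0$ whenever $y_r$ is not adjustable to $\xi^l$. Write

$$F_i(u,\xi)=a_i(\xi)x+d_iy(\xi)-b_i(\xi).$$

Maximizing over the box gives the worst-case cost and the worst-case values of the $F_i$:

$$
\begin{aligned}
f_0(u)&=c_x^Tx+c_y^T\pi^0+\sum_l|c_y^T\pi^l|,\\
f_i(u)&=a_i^0x+d_i\pi^0-b_i^0+\sum_l|b_i^l-a_i^lx-d_i\pi^l|.
\end{aligned}\tag{1}
$$

The AARC is

$$Z_{AARC}=\min\{f_0(u):\ u\in P,\ f_i(u)\le0,\ i=1,\dots,m\}.$$

The RC restricts it to *static* policies $u=(x,y)$, those with $\pi^1=\dots=\pi^L=0$. The ARC instead allows arbitrary nonnegative functions $y(\cdot)$. Throughout, $\hat u=(\hat x,\hat y)$ is an optimal solution of the RC.

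The main proof uses only one outside result, the duality theorem of linear programming (Bertsimas and Tsitsiklis, 1997, Chapter 4), in the following form. If an affine function $h_0$ has finite minimum $Z$ over a polyhedron $Q$ subject to finitely many affine constraints $h_s\le0$, then there are weights $w_s\ge0$ with $h_0+\sum_sw_sh_s\ge Z$ on $Q$.

**Lemma 1** *If $Z_{AARC}$ is finite, there are $\lambda\le0$ and $\xi_1,\dots,\xi_m\in\chi$ such that*

$$f_0(u)+\sum_i|\lambda_i|F_i(u,\xi_i)\ge Z_{AARC}\qquad\text{for all }u\in P.\tag{2}$$

*Proof* The AARC minimizes $t$ over the polyhedron $\{(u,t):u\in P,\ t\ge f_0(u)\}$ subject to $F_i(u,v)\le0$ for every $i$ and every vertex $v$ of $\chi$. Let $w_{iv}\ge0$ be the weights given by duality. Put $\lambda_i=-\sum_vw_{iv}$, and let $\xi_i$ be the mean of the vertices with weights $w_{iv}$ (any point of $\chi$ if $\lambda_i=0$). Since $F_i$ is affine in $\xi$, we have $\sum_vw_{iv}F_i(u,v)=|\lambda_i|F_i(u,\xi_i)$. □

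The dual of the RC, in the sense of Beck and Ben-Tal (2009), is

$$\max_{\lambda\le0,\ \xi_i\in\chi}\Big\{\sum_i\lambda_ib_i(\xi_i):\ \sum_i\lambda_ia_i(\xi_i)\le c_x^T,\ \ \sum_i\lambda_id_i\le c_y^T\Big\}.\tag{3}$$

For a static policy, the left side of (2) equals

$$\sum_i\lambda_ib_i(\xi_i)+\Big(c_x^T-\sum_i\lambda_ia_i(\xi_i)\Big)x+\Big(c_y^T-\sum_i\lambda_id_i\Big)y.\tag{4}$$

At $\hat u$ this is at most $Z_{RC}$, which is weak duality. Lemma 1 with no adjustable variables shows that (3) attains the value $Z_{RC}$. Thus *$(\lambda,\xi_1,\dots,\xi_m)$ is optimal in (3) exactly when (4) is at least $Z_{RC}$ for all $x,y\ge0$.*

Let $\Lambda$ be the set of vectors $\lambda$ that occur in optimal solutions of (3). We call them the *optimal dual solutions*. Write $c_r$ for the cost coefficient of $y_r$, and

$$\bar c_r(\lambda)=c_r-\sum_i\lambda_id_{ir}$$

for its reduced cost, which is nonnegative on $\Lambda$.

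Evaluating (4) at $\hat u$ gives the usual complementary slackness conditions for optimal solutions of (3). If $\lambda_i\ne0$, then constraint $i$ is binding and $\xi_i$ is a worst case for it. If $\hat y_r>0$, then $\bar c_r(\lambda)=0$. The reduced cost also vanishes whenever $y_r$ is basic in a basis that yields $\lambda$.

## 3 Conditions for $Z_{AARC}<Z_{RC}$

Dual solutions of a restricted model have been used before to decide where adjustability should be added. Postek and den Hertog (2016) used them to choose splits of the uncertainty set, and Lu and Sturt (2022) used shadow prices to choose decision rule coefficients. The description of the AARC dual by one weight and one scenario per constraint, as in Lemma 1, is also known; see Leclère (2026, Section 2), who traces it to Ardestani-Jaafari and Delage (2021). Our contribution is the short derivation of the test below and the determination of when it is valid.

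Fix a variable $y_r$ and a perturbation $\xi^q$, and put

$$g_i=b_i^q-a_i^q\hat x.$$

In this notation, Haddad-Sisakht and Ryan (2018, Proposition 1) take an optimal dual solution $\lambda^*$ corresponding to $\hat u$ and assume the following.

1. Two constraints $j\neq k$ are binding at different worst cases, and relaxing either one lowers $Z_{RC}$.
2. $[a_i^q,b_i^q]\ne0$ exactly for $i\in\{j,k\}$.
3. The variable $y_r$ is basic, it is adjustable to $\xi^q$, and $d_{jr}d_{kr}<0$.

As in their proof, "basic" refers to the basis that yields $\lambda^*$, so $\bar c_r(\lambda^*)=0$. They assert that $Z_{AARC}<Z_{RC}$ if, for some $\delta\ne0$,

$$\sum_i|\lambda_i^*g_i|>\sum_i|\lambda_i^*(g_i-d_{ir}\delta)|+|c_r\delta|.\tag{5}$$

Under condition 2 this is their inequality (14). Without condition 2 it is the extension (26) proposed in their Remark 1.

**Proposition 1** *Let $y_r$ be adjustable to $\xi^q$. Suppose that for every $\lambda\in\Lambda$ there is a number $\delta$, possibly depending on $\lambda$, with*

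$$\sum_i|\lambda_ig_i|>\sum_i|\lambda_i(g_i-d_{ir}\delta)|+|c_r\delta|+\bar c_r(\lambda)|\delta|.\tag{6}$$

*Then $Z_{ARC}\le Z_{AARC}<Z_{RC}$.*

*Proof* Suppose $Z_{AARC}=Z_{RC}$, and take $\lambda,\xi_1,\dots,\xi_m$ from Lemma 1. Restricting (2) to static policies shows that $\lambda\in\Lambda$.

For any $\delta$, let $u_\delta$ be obtained from $\hat u$ by replacing $\hat y_r$ with

$$\hat y_r+|\delta|+\delta\xi^q.$$

This rule is nonnegative on $\chi$, so $u_\delta\in P$. By (1),

$$
\begin{aligned}
f_0(u_\delta)&=f_0(\hat u)+c_r|\delta|+|c_r\delta|,\\
f_i(u_\delta)&=f_i(\hat u)+d_{ir}|\delta|+|g_i-d_{ir}\delta|-|g_i|.
\end{aligned}\tag{7}
$$

Insert $u_\delta$ in (2). Since $F_i\le f_i$, $f_0(\hat u)=Z_{RC}$ and $f_i(\hat u)\le0$, we obtain

$$0\le|c_r\delta|+\bar c_r(\lambda)|\delta|+\sum_i|\lambda_i|\big(|g_i-d_{ir}\delta|-|g_i|\big).$$

So this $\lambda$ violates (6) for every $\delta$, a contradiction. □

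**Corollary 1** *Suppose $\Lambda=\{\lambda^*\}$ and $y_r$ is basic and adjustable to $\xi^q$. If (5) holds for some $\delta$, then $Z_{AARC}<Z_{RC}$.*

*Proof* Since $\bar c_r(\lambda^*)=0$, inequalities (5) and (6) coincide. □

Hence the published proposition and its proposed extension both hold when the optimal dual solution is unique. Conditions 1 and 2 and the sign condition $d_{jr}d_{kr}<0$ are not needed.

*Remark 1* Uniqueness holds in the following two situations.

(a) Suppose each binding constraint has unique worst-case data $(a_i(\xi),b_i(\xi))$ at $\hat x$. By complementary slackness, $\Lambda$ is then the optimal dual set of the ordinary linear program in which every constraint is fixed at a worst case for $\hat x$. It is a single point if that program has a nondegenerate optimal basis.

(b) Fix all data except $b^0$. By weak duality, each $\lambda\in\Lambda$ is a subgradient of $b^0\mapsto Z_{RC}$. This function is the value of a linear program with varying right-hand side, so it is convex and piecewise linear on a polyhedral domain. Therefore $\Lambda$ is a single point for every $b^0$ that admits an optimal solution and lies outside a certain finite union of hyperplanes.

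*Remark 2* The search over $\delta$ can be eliminated. The right side of (6) is convex in $\delta$ and equals the left side at $\delta=0$. So a suitable $\delta$ exists exactly when the right side has a negative directional derivative at zero, that is, when

$$\Big|\sum_{i:\,g_i\ne0}\lambda_id_{ir}\operatorname{sgn}g_i\Big|>|c_r|+\bar c_r(\lambda)+\sum_{i:\,g_i=0}|\lambda_id_{ir}|.\tag{8}$$

The next result is not needed for Proposition 1. It shows that the requirement on every $\lambda\in\Lambda$ cannot be weakened.

**Proposition 2** *Let $\pi_r^q$ be the only adjustable coefficient, and suppose $g_i\ne0$ whenever $a_i^q\ne0$. Then $Z_{AARC}<Z_{RC}$ if and only if every $\lambda\in\Lambda$ satisfies (6) for some $\delta$. The supposition on the $g_i$ holds automatically under conditions 2 and 3 and inequality (5).*

*Proof* Sufficiency is Proposition 1. For necessity, suppose some $\lambda\in\Lambda$ violates (6) for all $\delta$, and put $\mathcal L=f_0+\sum_i|\lambda_i|f_i$.

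Every $u\in P$ arises from a static policy $(x,y)\ge0$ by adding $|\delta|+\delta\xi^q$ to $y_r$, where $\delta=\pi_r^q$. With $g_i(x)=b_i^q-a_i^qx$, the calculation (7) gives

$$\mathcal L(u)=\mathcal L(x,y)+\Big[|c_r\delta|+\bar c_r(\lambda)|\delta|+\sum_i|\lambda_i|\big(|g_i(x)-d_{ir}\delta|-|g_i(x)|\big)\Big].$$

Here $\mathcal L(x,y)\ge Z_{RC}$, because $\lambda\in\Lambda$ and $f_i\ge F_i$.

For $(x,\delta)$ near $(\hat x,0)$, each difference of absolute values is independent of $x$. This is clear if $a_i^q=0$, and otherwise the difference equals $-d_{ir}\delta\operatorname{sgn}g_i$. The bracket therefore has its value at $\hat x$, which is nonnegative by the choice of $\lambda$. Thus $f_0(u)\ge\mathcal L(u)\ge Z_{RC}$ for all feasible $u$ near $\hat u$. The AARC is convex, so the local minimum $\hat u$ is global and $Z_{AARC}=Z_{RC}$.

For the last assertion, condition 2 leaves only $g_j$ and $g_k$ to check. If $g_j=0$, then $g_i=0$ for all $i\ne k$. Since $\bar c_r(\lambda^*)=0$, we have

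$$|\lambda_k^*d_{kr}|\le|c_r|+\sum_{i\ne k}|\lambda_i^*d_{ir}|.$$

The right side of (5) is then at least $|\lambda_k^*(g_k-d_{kr}\delta)|+|\lambda_k^*d_{kr}\delta|\ge|\lambda_k^*g_k|$, which contradicts (5). The same argument applies to $g_k$. □

The published hypotheses allow $\pi_r^q$ to be the only adjustable coefficient, and the published proof uses no other. For that AARC, Proposition 1 therefore yields the published conclusion in every instance that meets those hypotheses and in which the conclusion is true.

*Example 1* This instance satisfies all the published hypotheses and has no gap. With $\xi\in[-1,1]$ and $y$ adjustable, consider

$$
\begin{aligned}
\min_{x,y\ge0}\quad&x_1+x_2+2x_3\\
(i=1)\quad&-x_1+y\le\xi\\
(i=2)\quad&-x_2-y\le-2-\xi\\
(i=3)\quad&-x_3+y\le0\\
(i=4)\quad&-x_3-y\le-2\\
(i=5)\quad&-x_3\le-1.
\end{aligned}
$$

The RC requires $x_1\ge1+y$, $x_2\ge3-y$ and $x_3\ge1+|y-1|$. It is strictly feasible, and its unique optimal solution is $\hat x=(2,2,1)$, $\hat y=1$, with $Z_{RC}=6$.

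Constraints $j=1$ and $k=2$ bind at $\xi=-1$ and $\xi=1$, respectively. Relaxing either allows $x_1$ or $x_2$ to decrease. They are the only uncertain constraints, and their coefficients of $y$ have opposite signs. Complementary slackness gives

$$\Lambda=\{-(1,\,1,\,t,\,t,\,2-2t):\ 0\le t\le1\}.$$

The basis formed by $x_1,x_2,x_3,y$ and the slack of constraint 3 yields the point $\lambda^*$ with $t=0$. Conditions 1–3 thus hold. Since $g=(1,-1,0,0,0)$, inequality (5) reads $2>2|1-\delta|$, which is true at $\delta=1$.

Nevertheless, every feasible solution of the ARC satisfies

$$x_1\ge1+y(-1),\quad x_2\ge3-y(1),\quad x_3\ge y(1),\quad x_3\ge2-y(-1).$$

Adding these gives $x_1+x_2+2x_3\ge6$. Hence $Z_{ARC}=Z_{AARC}=Z_{RC}$.

The published proof assumes that the basis remains feasible when $\pi_r^q$ moves away from zero. Here it does not, because the slack of constraint 3 is basic at level zero. Proposition 1 correctly does not apply: at $t=1$, inequality (6) reads $2>2|1-\delta|+2|\delta|$, which has no solution.

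*Example 2* In Example 3 of Haddad-Sisakht and Ryan (2018), $x+y$ is minimized over $x,y\ge0$ subject to

$$-(3+\xi)x-y\le-6+\xi,\qquad(1+\xi)x+\tfrac12y\le5-\xi.$$

The RC solution $(\tfrac12,6)$ is nondegenerate, with $\Lambda=\{(-\tfrac32,-1)\}$ and $g=(\tfrac32,-\tfrac32)$. Inequality (8) reads $2>1$, so $Z_{AARC}<Z_{RC}$.

## 4 Applications

Multiple optimal dual solutions also arise in practical models, and Proposition 1 still applies to them.

*Example 3 (Inventory model)* Consider the two-factory, two-period instance in Example 4 of Haddad-Sisakht and Ryan (2018), which is based on the model of Ben-Tal et al (2004). Let $p_j(s)\in[0,20]$ be the output of factory $j$ in period $s$. The unit costs are $(9,8)$ in period 1 and $(10,9)$ in period 2, and the factories have cumulative capacities 50 and 20. Demands are $10+3\xi^1$ and $10+2\xi^2$. Inventory starts at zero and must stay in $[0,10]$.

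The RC solution is $\hat p(1)=(0,17)$, $\hat p(2)=(5,3)$, with $Z_{RC}=213$. Let $S_s$ denote total production through period $s$. Apart from nonnegativity, the binding constraints are

$$
\begin{aligned}
(i=1)\quad&S_1\le20+3\xi^1\\
(i=2)\quad&-S_2\le-20-3\xi^1-2\xi^2\\
(i=3)\quad&p_2(1)+p_2(2)\le20\\
(i=4)\quad&S_2\le30+3\xi^1+2\xi^2.
\end{aligned}
$$

Complementary slackness for the three positive variables shows that the optimal dual solutions, restricted to these rows, are

$$\lambda=-(1,\ 10+t,\ 1,\ t),\qquad t\ge0.$$

The original analysis tests only $t=0$, which by Example 1 is not enough in general.

Let $p_1(1)$ adjust to $\xi^1$. Its cost is 9, its column is $(1,-1,0,1)^T$, and its reduced cost is zero for every $t$. Also $g=(3,-3,0,3)$. At $\delta=3$, inequality (6) becomes

$$33+6t>27,$$

which holds for all $t\ge0$. Proposition 1 gives $Z_{AARC}<213$, in agreement with the value 208 reported for this instance.

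## 5 Conclusion

For fixed recourse and box uncertainty, the test of Haddad-Sisakht and Ryan follows from evaluating the AARC duality bound at one decision rule. The test is valid as published when the RC has a unique optimal dual solution. Otherwise a single dual solution can signal a gap that does not exist, and the remedy is to require (6) at all of them. Under the published hypotheses, this requirement is exact for the adjustment of the tested coefficient. It remains only sufficient when several coefficients are adjustable, and we have not treated uncertain recourse or other uncertainty sets.

## References

Ardestani-Jaafari A, Delage E (2021) Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. INFORMS Journal on Computing 33(3):1138–1161

Beck A, Ben-Tal A (2009) Duality in robust optimization: Primal worst equals dual best. Operations Research Letters 37(1):1–6

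Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. Mathematical Programming 99(2):351–376

Bertsimas D, Tsitsiklis JN (1997) Introduction to Linear Optimization. Athena Scientific, Belmont, MA

Haddad-Sisakht A, Ryan SM (2018) Conditions under which adjustability lowers the cost of a robust linear program. Annals of Operations Research, DOI 10.1007/s10479-018-2954-4

Leclère V (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389

Lu H, Sturt B (2022) On the sparsity of optimal linear decision rules in robust optimization. arXiv:2203.10661

Marandi A, den Hertog D (2018) When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent? Mathematical Programming, DOI 10.1007/s10107-017-1166-z

Postek K, den Hertog D (2016) Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. INFORMS Journal on Computing, DOI 10.1287/ijoc.2016.0696

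Wei N, Zhang P (2024) Adjustability in robust linear optimization. Mathematical Programming 208:581–628
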